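# Score Bounds for PINN-Trained Reflected Diffusion Models: A Correction and an Entropy Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Solving Reflected Diffusion Models: A PINNs-Based Method* claims a dimension-free error bound for a score estimator built from a physics-informed neural network (PINN). We show that its main theorem is false as stated, so no proof at full strength exists. We then give a short proof of a corrected theorem. One relative entropy identity replaces the original sequence of an energy estimate, Grönwall's inequality, Pinsker's inequality and a conversion from densities to scores. The drift cancels, and the squared score error is bounded linearly by the loss. For normalized networks with bounded weights, the error is $\epsilon_0+O(\sqrt{\log N/N})$, where $N$ is the smaller of the numbers of data points and sampled times. The originally claimed inequality follows, with constant 1, above a sample-size threshold. We prove that such a threshold is unavoidable and must grow with the dimension.

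## 1 Introduction

Diffusion models generate samples by reversing a noising process, which requires an estimate of the score $\nabla\log p_t$ of its marginals (Song et al., 2021). When the data lie in a bounded domain, reflection at the boundary keeps the process inside it (Lou & Ermon, 2023). The marginals then solve a Fokker–Planck equation with a no-flux boundary condition.

The paper named in the abstract, cited below as SRDM, fits a PINN to this equation and takes the logarithmic gradient $\hat s$ of the result. Training uses $N_T$ times, $N_{PDE}$ interior and $N_{bc}$ boundary points per time, and $N_{tb}$ data points. Write

$$\mathcal E_t=\|\hat s-\nabla\log p\|_{L^2(\Omega\times[0,t])},\qquad \sigma=(N_{PDE}+N_{bc}+N_{tb})^{-1/8}N_T^{-1/8}.$$

**Claim (SRDM, Theorem 4.5).** *Suppose that the true density and the networks lie in $H^k$, $k\ge3$, and take values in $[m,M]\subset(0,\infty)$. Suppose that the drift $\mathbf f$ and diffusion coefficient $g$ are smooth and bounded, with $\delta_0=\min_t g(t)^2-\|\mathbf f\|_\infty>0$. Then, for each $\epsilon_0>0$ and sufficiently wide networks,*

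$$\mathcal E_t\le C(\epsilon_0+\sigma)\quad\text{with probability at least}\quad 1-\frac{2N_T}{\sqrt{N_{PDE}}}-\frac2{\sqrt{N_{tb}}},\tag{1}$$

*where $C$ is independent of the sample sizes and the dimension.*

The condition on the width is left implicit in SRDM's statement and appears at the end of its proof.

### 1.1 Main Contributions

**The Claim Is False.** The training loss can be minimized by a constant function, whatever the data. Changing the loss does not help, because no estimator satisfies (1) for all sample sizes, even in dimension one (Section 4.2).

**A Simpler Argument.** SRDM estimates the difference between the network and the true density. We work with their ratio. The score error is then the dissipation term of a relative entropy, and the initial value of that entropy is a term of the loss $L$. This gives $\mathcal E_T^2\le C_0L$, with $C_0$ at most linear in $T$. The corresponding bound in SRDM is $C_1T^2e^{C_2T}(L^{1/2}+L)$. We also drop the hypothesis $g^2>\|\mathbf f\|_\infty$.

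**What Is Recovered.** We keep the training loss and the error norm, and add two conditions on the networks. The first is unit initial mass, which SRDM uses tacitly in Pinsker's inequality. The second is bounded weights, which justifies a sampling estimate at the data-dependent minimizer. Theorem 4.4 then gives the optimal exponent in $N$, and Corollary 4.5 gives (1) above a threshold. We do not recover a guarantee uniform in the dimension, since none exists.

### 1.2 Related Works

**Reflected Diffusion Models.** Holk et al. (2026) obtain nearly minimax rates in total variation for denoising reflected diffusion models, using a different estimator. For the estimator considered here, we know of no analysis besides SRDM's.

**Relative Entropy.** It is classical that relative entropy between two solutions of a diffusion equation dissipates through their relative Fisher information; see Lyu (2009) and Wibisono et al. (2017). Boffi & Vanden-Eijnden (2023), Wu & Liao (2025) and Hou & Li (2026) use this calculation to control neural solvers through a velocity residual. Lemma A.1 adapts it to a function that satisfies neither the equation nor the boundary condition and need not conserve mass.

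**Physics-Informed Neural Networks.** Shi et al. (2024), building on Deveney et al. (2023), bound score errors by a log-density residual, assuming exact initial and boundary values. Doumèche et al. (2023) show that PINNs with unrestricted weights can overfit. Our sampling argument is the standard one under a Bernstein condition (Bartlett & Mendelson, 2006); Lu et al. (2021) prove fast rates of this kind for elliptic PINNs. The division into stability, sampling and approximation is also that of SRDM.

### 1.3 Basic Settings, Symbols and Notations

Let $\Omega=[0,1]^d$ and $Q=\Omega\times[0,T]$. The boundary $\partial\Omega$ has area $2d$ and outward normal $\mathbf n$. Unmarked integrals are over $\Omega$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Gradients are spatial. For probability densities, $\mathrm{KL}(p,q)=\int p\log(p/q)$.

## 2 Background

### 2.1 Reflected Diffusion Models

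The forward process is

$$\mathrm d\mathbf X_t=\mathbf f(\mathbf X_t,t)\,\mathrm dt+g(t)\,\mathrm d\mathbf B_t+\mathrm d\mathbf L_t,\qquad \mathbf X_0\sim p_0,$$

where $\mathbf L$ enforces normal reflection. Define the flux $J[v]=v\mathbf f-\frac{g^2}2\nabla v$. The density $u(x,t)=p_t(x)$ satisfies (Lou & Ermon, 2023)

$$\partial_tu+\nabla\cdot J[u]=0\ \text{ in }\Omega,\qquad J[u]\cdot\mathbf n=0\ \text{ on }\partial\Omega,\qquad u(\cdot,0)=p_0.\tag{2}$$

### 2.2 Physics-Informed Neural Networks

A PINN minimizes sampled residuals of a differential equation (Raissi et al., 2019). For (2), the residuals of a function $v$ are

$$R_{PDE}[v]=\partial_tv+\nabla\cdot J[v],\qquad R_{bc}[v]=J[v]\cdot\mathbf n.$$

## 3 The PINNs-Score Estimator

Draw $t_1,\dots,t_{N_T}$ independently and uniformly from $[0,T]$. Given these times, draw independently $x_{PDE}^{(k,i)}\sim p_{t_k}$, $x_{bc}^{(k,i)}$ uniform on $\partial\Omega$, and $x_{tb}^{(i)}\sim p_0$. Remark A.4 covers the variant in which the interior points are simulated from the data points.

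For a network class $\{u_\theta:\theta\in\Theta\}$ and $\lambda>0$, put

$$Y_k(\theta)=\frac1{N_{PDE}}\sum_{i}R_{PDE}[u_\theta](x_{PDE}^{(k,i)},t_k)^2+\frac1{N_{bc}}\sum_iR_{bc}[u_\theta](x_{bc}^{(k,i)},t_k)^2,$$

$$V_i(\theta)=\lambda\log\frac{p_0(x_{tb}^{(i)})}{u_\theta(x_{tb}^{(i)},0)},\qquad L_{train}(\theta)=\frac1{N_T}\sum_kY_k(\theta)+\frac1{N_{tb}}\sum_iV_i(\theta).\tag{3}$$

The terms involving $\log p_0$ do not depend on $\theta$, and deleting them gives SRDM's computable loss, its equation (9). The estimator is $\hat s=\nabla\log u_{\theta^\star}$, where $\theta^\star$ is any minimizer.

The expectation of (3) is $L(\theta)=L[u_\theta]$, where

$$L[v]=\frac1T\int_0^T\rho_v(t)\,\mathrm dt+\lambda\,\mathrm{KL}(p_0,v(\cdot,0)),\qquad \rho_v=\int R_{PDE}[v]^2\,u+\frac1{2d}\int_{\partial\Omega}R_{bc}[v]^2.$$

## 4 Theoretical Guarantees

### 4.1 Error Bound for the PINNs-Score Estimator

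The first two assumptions are weaker than those of the Claim. The third is the addition.

**Assumption 4.1.** The density $u$ lies in $H^2(Q)$. Both $u$ and the networks take values in $[m,M]\subset(0,\infty)$. Since $u$ is a density on the unit cube, $m\le1\le M$.

**Assumption 4.2.** The coefficients $\mathbf f,g$ are $C^1$, and $\delta:=\min_tg(t)^2>0$.

**Assumption 4.3.** Every network satisfies $\int u_\theta(\cdot,0)=1$. The set $\Theta\subset[-W,W]^P$ is nonempty and compact, and $\theta\mapsto u_\theta$ is Lipschitz into $C^2(Q)$.

For example, fix any number of hidden layers, at least two. For an integer $W\ge1$, let $\mathcal U_W$ consist of the tanh networks of width $W$ with weights and biases in $[-W,W]$, values in $[m,M]$, and unit initial mass. These classes increase with $W$ and contain the constant 1. They satisfy Assumption 4.3 because the constraints are closed and networks are smooth in $(\theta,x,t)$.

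**Theorem 4.4** (Corrected score bound). *Under Assumptions 4.1–4.3, put*

$$N=\min\{N_T,N_{tb}\},\qquad C_0=\frac4{m\delta}\max\Big\{\frac1\lambda,\ \frac{5d^2M^2T}{m^4\delta}\Big\}.$$

*There is a constant $K$, depending only on the network class and on $\mathbf f,g,d,T,\lambda,m,M$, with the following property. For each $\eta\in(0,1)$, with probability at least $1-\eta$, every minimizer satisfies*

$$\sup_{t\le T}\mathcal E_t^2\le3C_0\inf_\Theta L+K\,\frac{\log(4N/\eta)}N.\tag{4}$$

*For each $\epsilon_0>0$, the class $\mathcal U_W$ satisfies $3C_0\inf L\le\epsilon_0^2/2$ for all sufficiently large $W$.*

**Corollary 4.5.** *For such a class $\mathcal U_W$, statement (1) holds with $C=1$ whenever*

$$\min\{N_T,N_{tb}\}\ge\frac{6K\log N_{tb}}{(\epsilon_0+\sigma)^2}.\tag{5}$$

*Remark 4.6.* For a fixed class, (5) eventually holds if $N_{tb}\to\infty$ and $N_T/\log N_{tb}\to\infty$. The constant $K$ depends on the dimension and, through the class, on $\epsilon_0$. Thus (4) is a rate down to a fixed approximation error, not a dimension-free nonparametric rate.

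### 4.2 Failure of the Uncorrected Bound

Take $\mathbf f=0$, $g=\sqrt2$, $T=1$, $m=\frac12$ and $M=\frac32$. For $0<\alpha\le\frac12$, consider

$$u^0\equiv1,\qquad u^j(x,t)=1+\alpha e^{-\pi^2t}\cos(\pi x_j),\quad 1\le j\le d.\tag{6}$$

Each is a density flow of reflected Brownian motion and satisfies the hypotheses of the Claim.

**Proposition 4.7.**

*(a) Suppose the networks take values in $[m,M]$ and include the constant $M$. Then this constant minimizes (3) for every sample. Its error under $u^1$ is $\mathcal E_1\ge\alpha/4$.*

*(b) Let $n=N_{tb}+N_TN_{PDE}$. If an estimator, possibly randomized, achieves $\mathcal E_1<\alpha/8$ with probability at least $3/4$ under each flow in (6), then*

$$n\alpha^2\ge2\log(1+d).$$

Part (a) shows why normalization is needed. Part (b) contradicts the Claim in two ways, with or without normalization. The family (6) is finite, so one sufficiently large width would serve all its members.

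1. **The sum of sample sizes in $\sigma$ is impossible.** Take $d=1$, $\alpha=1/32$, $N_T=1$ and $N_{PDE}=N_{tb}=256$. The probability in (1) is $3/4$. For small $\epsilon_0$ and large $N_{bc}$, its error bound is below $\alpha/8$. But $n\alpha^2=\frac12<2\log2$. This applies even if $C$ may depend on $d$ and $u$.

2. **Independence of dimension is impossible.** Take $\alpha=\frac12$, $N_T=q$ and $N_{PDE}=N_{bc}=N_{tb}=q^3$. Fix $q$ large and $\epsilon_0$ small, so that (1) promises error below $1/16$ with probability at least $3/4$. Letting $d\to\infty$ contradicts (b). Hence any valid threshold must grow with $d$.

Part (b) also shows that the power of $N$ in (4) is optimal. Take $N_{PDE}=1$, $N_T=N_{tb}=N$ and $\alpha=1/(2\sqrt N)$. Under one of the flows (6), every estimator then has error at least $1/(16\sqrt N)$ with probability above $1/4$. For $d=1$, these flows lie in the fixed class $\{u^1:0\le\alpha\le\frac12\}$, which satisfies Assumption 4.3 with $\inf L=0$.

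*Remark 4.8.* Some control of derivatives is needed too. Let $\mathbf f=0$, and let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For $0<h<\min_kt_k$, replace any candidate $v$ by $1+\chi(t/h)(v-1)$. This preserves its bounds and initial value and makes every sampled residual zero. Yet the score vanishes for $t\ge h$. This is the overfitting mechanism of Doumèche et al. (2023, Proposition 3.2).

All proofs are in the Appendix.

## 5 Conclusions

Theorem 4.5 of SRDM cannot be proved as stated. Its inequality does hold for normalized networks with bounded weights, above a dimension-dependent sample threshold. The analytic part of the proof reduces to one entropy identity and two elementary inequalities on the cube. It needs no smallness of the drift and incurs no exponential factor in time.

## References

Anonymous (SRDM). Solving reflected diffusion models: A PINNs-based method. Manuscript.

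P. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 135, 2006.

N. Boffi and E. Vanden-Eijnden. Probability flow solution of the Fokker–Planck equation. *Machine Learning: Science and Technology*, 4, 2023.

T. Deveney, J. Stanczuk, L. M. Kreusser, C. Budd and C.-B. Schönlieb. Closing the ODE-SDE gap in score-based diffusion models through the Fokker-Planck equation. arXiv:2311.15996, 2023.

N. Doumèche, G. Biau and C. Boyer. On the convergence of PINNs. arXiv:2305.01240, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

A. Holk, C. Strauch and L. Trottner. Statistical guarantees for denoising reflected diffusion models. *JMLR*, 27(116), 2026.

J. Hou and W. Li. Score-based neural ordinary differential equations for reaction-diffusions. arXiv:2611.18467, 2026.

A. Lou and S. Ermon. Reflected diffusion models. *ICML*, 2023.

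Y. Lu, H. Chen, J. Lu, L. Ying and J. Blanchet. Machine learning for elliptic PDEs: Fast rate generalization bound, neural scaling law and minimax optimality. arXiv:2110.06897, 2021.

S. Lyu. Interpretation and generalization of score matching. *UAI*, 2009.

M. Raissi, P. Perdikaris and G. Karniadakis. Physics-informed neural networks. *Journal of Computational Physics*, 378, 2019.

Z. Shi, L. Yu, T. Xie and C. Zhang. Diffusion-PINN sampler. arXiv:2410.15336, 2024.

Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. Wibisono, V. Jog and P.-L. Loh. Information and estimation in Fokker-Planck channels. arXiv:1702.03656, 2017.

X. Wu and Q. Liao. Adaptive probability flow residual minimization for high-dimensional Fokker-Planck equations. arXiv:2512.19196, 2025.

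# A Appendix

## A.1 Auxiliary Lemmas

Call $v\in H^2(Q)$ *admissible* if $m\le v\le M$ and $\int v(\cdot,0)=1$.

**Lemma A.1** (Stability). *Every admissible $v$ satisfies $\|\nabla\log v-\nabla\log u\|_{L^2(Q)}^2\le C_0L[v]$.*

*Proof.* Put $r=u/v$, $Z(t)=\int v$ and $w=r-1/Z$, so that $\int wv=0$. Define

$$\Phi(t)=\mathrm{KL}(u,v/Z)=\int u\log r+\log Z\ \ge0,\qquad I(t)=\int u\,|\nabla\log r|^2.$$

Since $u\log r$ and $v$ lie in $H^1(Q)$, the function $\Phi$ is absolutely continuous. For almost every $t$, the functions $r,\log r,J[u],J[v]$ lie in $H^1(\Omega)$, so we may integrate by parts. Using $\int\partial_tu=0$ and (2),

$$\Phi'=\int\log r\,\partial_tu-\int w\,\partial_tv=\int\nabla\log r\cdot\big(J[u]-rJ[v]\big)-\int wR_{PDE}[v]+\int_{\partial\Omega}wR_{bc}[v].$$

The drift cancels in $J[u]-rJ[v]=-\frac{g^2}2u\nabla\log r$. Therefore

$$\boxed{\ \Phi'+\frac{g^2}2I=-\int wR_{PDE}[v]+\int_{\partial\Omega}wR_{bc}[v].\ }\tag{7}$$

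It remains to bound $w$ in terms of $I$. First,

$$\|\nabla w\|^2=\int r^2|\nabla\log r|^2\le Mm^{-2}I.$$

The constant $1/Z$ minimizes $c\mapsto\int(r-c)^2v$. Poincaré's inequality on the cube, which follows from the cosine expansion, thus gives

$$m\|w\|^2\le\int w^2v\le M\Big\|r-\int r\Big\|^2\le M\pi^{-2}\|\nabla w\|^2.$$

For the boundary, let $z=2x-(1,\dots,1)$. Then $z\cdot\mathbf n=1$ on $\partial\Omega$ and $|z|^2\le d$, so

$$\int_{\partial\Omega}w^2=\int\nabla\cdot(w^2z)\le3d\|w\|^2+\|\nabla w\|^2.$$

With $A=M^2/m^3$, these bounds give $\|w\|^2\le AI/\pi^2$ and $\int_{\partial\Omega}w^2\le2dAI$. Hence

$$\int\frac{w^2}u+2d\int_{\partial\Omega}w^2\le DI,\qquad D=\frac{5d^2M^2}{m^4}.$$

By Cauchy–Schwarz, the right side of (7) is at most $\sqrt{DI\rho_v}\le\frac\delta4I+\frac D\delta\rho_v$. Integrating in time and discarding $\Phi(T)\ge0$,

$$\frac\delta4\int_0^TI\,\mathrm dt\le\mathrm{KL}(p_0,v(\cdot,0))+\frac D\delta\int_0^T\rho_v\,\mathrm dt\le\max\Big\{\frac1\lambda,\frac{DT}\delta\Big\}L[v].$$

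Since $I\ge m\|\nabla\log r\|^2$, the lemma follows. $\square$

**Lemma A.2** (Chernoff bound). *Let $\bar\xi$ be the average of $n$ independent copies of $\xi$, where $|\xi|\le b$, $\mathbb E\xi=\mu$ and $\mathbb E\xi^2\le b\mu$. For $y>0$,*

$$\mathbb P\big(|\bar\xi-\mu|>\mu/2+2by/n\big)\le2e^{-y}.$$

*Proof.* Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm\xi/(2b)}\le e^{(\pm\mu+\mu/2)/(2b)}$. By independence,

$$\mathbb E\exp\Big\{\frac n{2b}\Big(\pm(\bar\xi-\mu)-\frac\mu2\Big)\Big\}\le1.\tag{8}$$

Apply Markov's inequality for each sign. $\square$

Our only input about neural networks is qualitative universal approximation. *On a bounded Lipschitz domain, every function smooth up to the boundary is a $C^2$ limit of tanh networks with any prescribed number, at least two, of hidden layers* (Doumèche et al., 2023, Proposition 2.3). SRDM cites a quantitative approximation theorem at the same step.

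**Lemma A.3** (Approximation). $\inf_{v\in\mathcal U_W}L[v]\to0$ *as* $W\to\infty$.

*Proof.* Let $v$ be admissible. The residuals are linear and vanish at $u$. Also, $\log z\le z-1$ gives $\mathrm{KL}(p_0,v(\cdot,0))\le m^{-1}\|v(\cdot,0)-p_0\|^2$. The trace theorem therefore gives $L[v]\le c\|v-u\|_{H^2(Q)}^2$, with $c$ independent of $v$. So it suffices to approximate $u$ in $H^2(Q)$ by admissible networks, each of which lies in $\mathcal U_W$ for all large $W$.

If $m=1$ or $M=1$, then $u\equiv1$ is such a network. Otherwise it suffices to approximate $(1-h)u+h$ for each $h\in(0,1)$. This function has unit initial mass and takes values in a compact subinterval of $(m,M)$. Dilating slightly about the center of $Q$ and mollifying gives smooth $H^2$ approximations with values in the same subinterval. Approximate these in $C^2$ by networks. Their initial masses tend to 1 by the trace theorem. Dividing each output layer by that mass preserves convergence and eventually gives admissible networks. $\square$

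## A.2 Proof of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* By Assumptions 4.2 and 4.3, the residuals are uniformly bounded and uniformly Lipschitz in $\theta$. The same holds for $\log u_\theta$, because $u_\theta\ge m$. So there are constants $b\ge2\lambda M/m$ and $\Lambda$, independent of $u$, the sample and its size, such that $0\le Y_k\le b$ and both $L_{train}$ and $L$ are $\Lambda$-Lipschitz for the maximum norm on $\Theta$.

Fix $\theta$. We check that both averages in (3) satisfy Lemma A.2. The $Y_k$ are i.i.d., with $Y_k^2\le bY_k$. The $V_i$ are i.i.d., and $z=V_i/\lambda$ satisfies $|z|\le\log(M/m)$, so $|V_i|\le b$. Moreover $\mathbb Ee^{-z}=\int u_\theta(\cdot,0)=1$. Taylor's theorem gives

$$\mathbb Ez=\mathbb E(e^{-z}-1+z)\ge\frac m{2M}\mathbb Ez^2,$$

and hence $\mathbb EV_i^2\le b\,\mathbb EV_i$. Thus, with probability at least $1-4e^{-y}$,

$$|L_{train}(\theta)-L(\theta)|\le\tfrac12L(\theta)+4by/N.$$

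Divide $[-W,W]^P$ into $N^P$ cubes of side $2W/N$, and choose a point of $\Theta$ in each cube that meets it. Take $y=P\log(4N/\eta)$. With probability at least $1-\eta$, the last inequality holds at all chosen points. By the Lipschitz bounds, on this event

$$|L_{train}-L|\le\tfrac12L+\Delta\ \text{ on }\Theta,\qquad\Delta=\frac{4by+5\Lambda W}N.$$

For every $\theta\in\Theta$, it follows that

$$\tfrac12L(\theta^\star)-\Delta\le L_{train}(\theta^\star)\le L_{train}(\theta)\le\tfrac32L(\theta)+\Delta.$$

Hence $L(\theta^\star)\le3\inf L+4\Delta$. Since $\mathcal E_t\le\mathcal E_T$, Lemma A.1 gives (4) with $K=C_0(16bP+20\Lambda W)$. The last assertion is Lemma A.3. $\square$

*Proof of Corollary 4.5.* Statement (1) is vacuous if $N_{tb}\le4$. Otherwise take $\eta=N_{tb}^{-1/2}$, so that $\log(4N/\eta)\le3\log N_{tb}$. By (4) and (5), with probability at least $1-N_{tb}^{-1/2}$,

$$\mathcal E_t^2\le\tfrac12\epsilon_0^2+\tfrac12(\epsilon_0+\sigma)^2\le(\epsilon_0+\sigma)^2.\qquad\square$$

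## A.3 Proof of Proposition 4.7

For $j\ge1$, the bound $u^j\le\frac32$ gives

$$\|\nabla\log u^j\|_{L^2(Q)}^2\ge\frac49\|\nabla u^j\|_{L^2(Q)}^2=\frac{\alpha^2}9(1-e^{-2\pi^2})\ge\frac{\alpha^2}{16}.\tag{9}$$

(a) The constant $M$ makes every $Y_k$ zero and minimizes every $V_i$. Its score is zero, so (9) bounds its error from below.

(b) We use the classical method of testing one law against a mixture (see Tsybakov, 2009, Chapter 2). Let $\mathbb P_j$ be the law under $u^j$ of the sample and any independent random seed. The times and boundary points have the same law for every $j$. So $\ell_j=\mathrm d\mathbb P_j/\mathrm d\mathbb P_0$ is the product of the values of $u^j$ at the $n$ initial and interior points.

Under $\mathbb P_0$ and given the times, $\ell_1,\dots,\ell_d$ are independent, because they involve different coordinates of uniform points. Each has conditional mean 1 and second moment at most $(1+\alpha^2/2)^n\le e^{n\alpha^2/2}$. Their average $\bar\ell$ therefore satisfies

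$$\mathbb E_0(\bar\ell-1)^2\le\frac{e^{n\alpha^2/2}-1}d.$$

Let $F=\{\|\hat s\|_{L^2(Q)}<\alpha/8\}$. The hypothesis gives $\mathbb P_0(F)\ge\frac34$. Together with (9), it gives $\mathbb P_j(F)\le\frac14$ for $j\ge1$. Thus

$$\frac12\le\mathbb E_0\big[(1-\bar\ell)\mathbf 1_F\big]\le\frac12\mathbb E_0|\bar\ell-1|\le\frac12\sqrt{\frac{e^{n\alpha^2/2}-1}d},$$

which rearranges to $n\alpha^2\ge2\log(1+d)$. $\square$

*Remark A.4* (Interior points simulated from the data). Algorithm 1 of SRDM can also be read as taking $x_{PDE}^{(k,i)}$ to be the position at time $t_k$ of a forward path started at $x_{tb}^{(i)}$, with independent noises for different $i$. This requires $N_{PDE}\le N_{tb}$. Assume also $N_T\le N_{PDE}$, which holds whenever the probability in (1) is positive.

Theorem 4.4 and Corollary 4.5 then hold unchanged, by an averaging device of Hoeffding (1963). For each shift $s$ modulo $N_{PDE}$, define $Y_k^s$ by replacing the interior average in $Y_k$ with its term $i=k+s$. For fixed $s$, these variables are i.i.d., lie in $[0,b]$ and have mean $\mathbb EY_k$. Their average over $k$ thus satisfies (8). Since $Y_k$ is the average of $Y_k^s$ over $s$, Jensen's inequality gives (8) for $N_T^{-1}\sum_kY_k$. This is all that the proof uses.

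Proposition 4.7(b) holds with $n=N_{tb}$, since only the initial points now enter the likelihood ratio. Both contradictions to the Claim in Section 4.2 therefore persist.
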